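\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Characterizations of Probability Distributions via Non-adjacent Bivariate Regression of an Unknown Monotone Function of a Record Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev et al. (2008) characterize distributions by the regression of a known function $g$ of the record value $X(n)$ on $X(n-k)$ and $X(n+r)$. We let $g$ be unknown as well, and suppose that we are told only how the regression ranks the pairs of covariates. The lags are given, with $k+r\ge3$, and $g$ and the distribution function $F$ are continuous and strictly increasing on the supporting interval. No smoothness is assumed. We prove that the ranking determines $F$ up to proportional hazards and $g$ up to an affine map, unless the regression is a weighted quasi-arithmetic mean. We find all the exceptional pairs $(F,g)$, and in particular all regressions that are power means. Analogous results hold for order statistics.
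\end{abstract}

\section{Introduction and main results}

Let $X(1)<X(2)<\cdots$ be the upper record values in a sequence of independent observations distributed as $X$, with distribution function $F$. Let $I=(l_F,r_F)$ be the interval between the extremities of $F$, and put $R=-\ln(1-F)$. We call $(F,g)$ a \emph{pair on $I$} if $F$ is continuous and strictly increasing on $I$, has no atoms, and $g$ is a continuous, strictly increasing function on $I$. A decreasing $g$ is handled by a change of sign. Fix integers $1\le k\le n-1$ and $r\ge1$, put $N=k+r$, and consider
\[
\mathcal E(u,v)=E[g(X(n))\mid X(n-k)=u,\ X(n+r)=v]\qquad(l_F<u<v<r_F).
\]
The $R(X(j))$ are the points of a unit Poisson process (Nevzorov (2001)). Hence the continuous version of this regression, which we always use, is
\begin{equation}\label{beta}
\mathcal E(u,v)=m(R(u),R(v)),\qquad m(x,y)=E\,Q(x+B(y-x)),
\end{equation}
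where $Q=g\circ R^{-1}$ and $B$ has the beta distribution with parameters $k$ and $r$.

Bairamov et al. (2005) characterize the exponential distribution by the form of $\mathcal E$ when $k=r=1$. Yanev et al. (2008) treat non-adjacent covariates, using two regression conditions when $k,r\ge2$. Yanev (2012, 2017) shows that one condition suffices under smoothness and non-degeneracy assumptions. The following consequence of this work is our starting point.

\medskip
{\bf Theorem (Yanev et al. (2008), Corollaries 1--3).} {\it Let $r=1$, and let $g$ be strictly monotone and satisfy the conditions of that paper. Then $\mathcal E$ is the arithmetic mean of $g(u)$ and $g(v)$ with weights $1/N$ and $k/N$ if and only if $R$ is an affine function of $g$. It is the geometric mean with these weights if and only if $R$ is affine in $g^{-1/N}$. For $k=1$, it is the harmonic mean if and only if $R$ is affine in $g^{-2}$.}

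\medskip
In all these results $g$ is prescribed. We ask whether the regression can identify $F$ and $g$ together when it is known only up to an increasing transformation. We also ask why these three means occur, and whether there are others. The two questions turn out to have the same answer.

Define the predictor of $X(n)$ on the scale of the data by
\[
M(u,v)=g^{-1}(\mathcal E(u,v)).
\]
The regressions of two pairs on $I$ rank the points $(u,v)$ in the same way if and only if $M_1=M_2$. Indeed, equal rankings give $\mathcal E_2=\Phi(\mathcal E_1)$, where $\Phi$ is an increasing bijection of intervals, hence continuous. Letting $v\downarrow u$ gives $g_2=\Phi(g_1)$. The converse is clear.

Call two pairs \emph{equivalent} if $R_2$ is an affine function of $R_1$ and $g_2$ is an affine function of $g_1$. The first condition means that $1-F_2=(1-F_1)^c$ for some $c>0$. Equivalent pairs have the same $M$.

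A continuous, strictly increasing function $T$ on $I$ is a \emph{natural scale} for $(F,g)$, with \emph{rate} $w>0$, if for some constant $C>0$
\begin{equation}\label{nat}
(R\circ T^{-1})'=w,\qquad (g\circ T^{-1})'=Cw^{-N}\qquad\mbox{on }T(I).
\end{equation}
Thus $w$ is the hazard rate of $T(X)$. Our main result describes all coincidences of predictors.

\medskip
{\bf Theorem 1.} {\it Let $(F_1,g_1)$ and $(F_2,g_2)$ be non-equivalent pairs on $I$.

A. Let $k\ne r$. Then $M_1=M_2$ if and only if the pairs have a common natural scale in which each of the two rates satisfies an equation
\begin{equation}\label{odeA}
w'=\lambda w .
\end{equation}

B. Let $k=r\ge2$. Then $M_1=M_2$ if and only if the pairs have a common natural scale in which each of the two rates satisfies an equation
\begin{equation}\label{odeB}
w''=\lambda w .
\end{equation}
The real constant $\lambda$ may differ between the two pairs.}

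\medskip
The next theorem identifies these exceptional pairs.

\medskip
{\bf Theorem 2.} {\it Let $k+r\ge3$. For a pair $(F,g)$ the following are equivalent.

(i) $L(\mathcal E(u,v))=a(u)+b(v)$ for some functions $a,b$ and some continuous, strictly increasing $L$.

(ii) For some continuous, strictly increasing $T$,
\begin{equation}\label{qa}
M(u,v)=T^{-1}\left(\frac{rT(u)+kT(v)}{k+r}\right)\qquad(l_F<u<v<r_F).
\end{equation}

(iii) The pair has a natural scale $T$ whose rate satisfies (\ref{odeA}) if $k\ne r$, and (\ref{odeB}) if $k=r$.

(iv) $Q'=\pi^{-(N+1)/2}$, where $\pi$ is a polynomial of degree at most two, positive on $R(I)$, and $\pi$ is the square of an affine function if $k\ne r$.

The same functions $T$ serve in (ii) and (iii). In (i), $b/k-a/r$ is constant and one may take $T=a$.}

\medskip
{\bf Remarks.} (i) Theorem 1 fails for adjacent covariates. If $k=r=1$ and $g_1>0$, then $dR_2=g_1\,dR_1$ and $g_2=-1/g_1$ give $\mathcal E_2=-1/\mathcal E_1$, whatever $F_1$ is. So a non-adjacent covariate carries information that adjacent ones lack.

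(ii) For $k=r=1$ the function $M$ is a Cauchy mean. Losonczi (2003) solves the equality problem for these means for seven times differentiable generators, and Losonczi et al. (2021) lower the order of differentiability. P\'ales (2011) and Kiss and P\'ales (2019) determine when Lagrangian and Cauchy means are quasi-arithmetic. In the variable $R$, equation (\ref{qa}) is an instance of the equality problem that Mak\'o and P\'ales (2008) study for general measures under regularity assumptions. We take from this literature the idea of comparing Taylor coefficients on the diagonal. In Theorem 1 the two beta averages are formed in two different unknown coordinates, and differentiability has to be proved. The main tool is the factorization (\ref{fact}) below.

\medskip
Section 2 contains the proofs. In Section 3 we pass to order statistics, list the exceptional distributions, and determine which power means are regressions.

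\section{Proofs of Theorems 1 and 2}

Throughout, $N\ge3$. We do not use the limits of $R$ at the ends of $I$. Accordingly, in this section a pair means any two continuous, strictly increasing functions $(R,g)$ on an open interval $I$, with $\mathcal E$ defined by (\ref{beta}). Smooth means $C^\infty$. Put $J=R(I)$, $D=\{(x,y)\in J^2:x<y\}$, and
\[
G(x,y)=\kappa\int_x^y(t-x)^k(y-t)^r\,dQ(t),\qquad\kappa=\frac{(N-1)!}{(k-1)!(r-1)!}.
\]
Note that $m(D)=Q(J)$, and that $m\to Q(x)$ and $G\to0$ as $y\downarrow x$. Equation (\ref{epd}) in the first lemma is the classical Euler--Poisson--Darboux equation for beta averages; see Carlson (1977).

\medskip
{\bf Lemma 1.} {\it (a) The functions $m$ and $G$ are $C^1$ on $D$, with $m_x,m_y>0$, and
\begin{gather}
G_x=-k(y-x)^Nm_x,\qquad G_y=r(y-x)^Nm_y,\label{conj}\\
(y-x)m_{xy}=rm_y-km_x.\label{epd}
\end{gather}

(b) If $Q$ is $C^j$ near $y_0$, $j\ge0$, and $x<y_0$, then $m(x,\cdot)$ and $m_x(x,\cdot)$ are $C^{j+r}$ near $y_0$. The corresponding statement in the first variable holds with $k$ in place of $r$.

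(c) If $f\in C^1(D)$ and $\nabla f=\chi\nabla G$, then $f=\Psi(G)$ and $\chi=\Psi'(G)$ for a $C^1$ function $\Psi$.}

\medskip
{\bf Proof.} For $x_1<x<y<y_1$ in $J$,
\[
m(x,y)=Q(x_1)+\int_{x_1}^{y_1}\Pr\left(B>\frac{t-x}{y-x}\right)dQ(t).
\]
The integrand is locally Lipschitz in $(x,y)$ and $dQ$ has no atoms, so we may differentiate under the integral:
\begin{align*}
(y-x)^Nm_x&=\kappa\int_x^y(t-x)^{k-1}(y-t)^r\,dQ(t),\\
(y-x)^Nm_y&=\kappa\int_x^y(t-x)^k(y-t)^{r-1}\,dQ(t).
\end{align*}
This gives (\ref{conj}). Differentiating the first line in $y$ and using $y-x=(y-t)+(t-x)$ gives (\ref{epd}).

Up to constant factors, the right-hand sides are an $r$-fold primitive in $y$ of $\int_x^y(t-x)^{k-1}dQ$ and an $(r-1)$-fold primitive of $\int_x^y(t-x)^kdQ$. Integration by parts shows that these integrals are $C^j$ near $y_0$. This proves (b).

Since $G_x<0<G_y$, the level set $\{G=t\}$ is a $C^1$ graph over the interval $\{x:\sup_yG(x,y)>t\}$. The function $f$ is constant on it, and (c) follows. \hfill$\Box$

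\medskip
{\bf Lemma 2.} {\it Suppose that $\Phi(m(x,y))=f(a(x),b(y))$ on $D$, where $\Phi,a,b$ are continuous and strictly increasing, and $f$ is $C^1$ with positive partial derivatives $f_1,f_2$. Then $\Phi,a,b$ are $C^1$ with positive derivatives.}

\medskip
{\bf Proof.} In each variable separately, $m$ and $f$ are local $C^1$ diffeomorphisms. Hence, for $(x,y)\in D$, if one of $a'(x)$, $b'(y)$, $\Phi'(m(x,y))$ exists and is finite, then so do the others, and
\[
\Phi'(m)m_x=f_1a'(x),\qquad\Phi'(m)m_y=f_2b'(y).
\]
By Lebesgue's theorem $a$ is differentiable on a dense set. Therefore $b$ is differentiable everywhere, and then so are $a$ and $\Phi$. Fixing one variable in the two identities shows that the derivatives are continuous. If one of them had a zero, then $a'(x)=0$ for some $x$. Then $b'=0$ to the right of $x$, which is impossible. \hfill$\Box$

\medskip
For two pairs on $I$ put $\phi=R_2\circ R_1^{-1}$ and $\Phi=g_2\circ g_1^{-1}$. The symbols $J,D,Q,m,G$ refer to the first pair, and $\tilde Q,\tilde m,\tilde G$ to the second. The equality $M_1=M_2$ reads
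\begin{equation}\label{eq}
\tilde m(\phi(x),\phi(y))=\Phi(m(x,y)).
\end{equation}

{\bf Lemma 3.} {\it Assume (\ref{eq}). After multiplying $g_2$ by a positive constant, the following hold with $H=(\Phi')^{-1/N}$.

(a) The functions $\phi$ and $H$ are $C^2$, and for some positive function $A$,
\begin{equation}\label{fact}
\frac{\phi(y)-\phi(x)}{y-x}=A(G(x,y))\,H(m(x,y)),\qquad\phi'(x)=H(Q(x)).
\end{equation}

(b) The functions $Q$ and $\phi$ are smooth on $O=\{x\in J:H'(Q(x))\ne0\}$. If the pairs are not equivalent, then $O$ is not empty.

(c) $H$ is smooth near $Q(x_0)$ for every $x_0\in J$ in the closure of $O$.}

\medskip
{\bf Proof.} By Lemma 2, $\phi$ and $\Phi$ are $C^1$ with positive derivatives. Applying (\ref{conj}) to both pairs and using (\ref{eq}), we obtain
\[
\nabla\big[\tilde G(\phi(x),\phi(y))\big]=\left(\frac{\phi(y)-\phi(x)}{y-x}\right)^N\Phi'(m)\,\nabla G .
\]
By Lemma 1(c) the factor in front of $\nabla G$ equals $\Psi'(G)$. Letting $y\downarrow x$ shows that $\phi'(x)^N\Phi'(Q(x))=\Psi'(0+)$ for every $x$. Rescale $g_2$ so that this constant is 1. Then (\ref{fact}) holds with $A=(\Psi')^{1/N}$.

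Assume $r\ge2$; otherwise $k\ge2$ and we interchange the roles of the variables. Suppose $Q$ is $C^j$ on an open interval $J_0$ and $\tilde Q$ is $C^j$ on $\phi(J_0)$. Regard (\ref{eq}) and its derivative
\[
\phi'(x)\,\tilde m_x(\phi(x),\phi(y))=\Phi'(m(x,y))\,m_x(x,y)
\]
as identities in $y\in J_0$, for fixed $x\in J_0$, and apply Lemma 1(b). If $\phi$ is $C^i$ on $J_0$ with $1\le i\le j+2$, the last identity shows that $\Phi'$ is $C^i$ on $Q(J_0)$. Then (\ref{eq}) shows that $\phi$ is $C^{\min(i+1,j+2)}$. Hence $\phi$ is $C^{j+2}$ on $J_0$ and $H$ is $C^{j+2}$ on $Q(J_0)$. The case $j=0$, $J_0=J$ completes (a).

If $J_0\subset O$, it follows that $Q=H^{-1}\circ\phi'$ and $\tilde Q=\Phi\circ Q\circ\phi^{-1}$ are $C^{j+1}$. By induction all these functions are smooth. If $O$ is empty, then $H$ is constant, so $\Phi$ and $\phi$ are affine. This proves (b).

By (\ref{eq}) and Lemma 1(b), $\Phi$ is smooth near $m(x,y)$ whenever $x\in O$ or $y\in O$. Let $O$ accumulate at $x_0$, say from the left, and fix $y_1>x_0$. For $x\in O$ slightly smaller than $x_0$ we have $m(x,x_0)<Q(x_0)<m(x,y_1)$. Thus $Q(x_0)=m(x,y)$ for some $y$, which proves (c). \hfill$\Box$

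\medskip
Next we express (\ref{epd}) in a natural scale. Put
\[
s=\frac{ru+kv}{N},\qquad h=\frac{v-u}2,\qquad\epsilon=\frac{r-k}{N},\qquad\sigma=1-\epsilon^2,
\]
so that $(u+v)/2=s+\epsilon h$.

\medskip
{\bf Lemma 4.} {\it Let $R'=w$ and $g'=Cw^{-N}$, where $w$ is positive and smooth. Define
\[
Z=\ln\frac{R(v)-R(u)}{(v-u)\,w(M)},\qquad\mathcal Lf=f_s(\sigma M_s+2\epsilon M_h)-f_hM_h .
\]
Then
\begin{equation}\label{pde}
M_{hh}+\frac NhM_h-2\epsilon M_{sh}-\sigma M_{ss}=N\mathcal LZ,
\end{equation}
and the Taylor series of $M$ in $h$ has the form $s+\sum_{j\ge3}\mu_j(s)h^j$. If $w$ satisfies (\ref{odeA}), or if $k=r$ and $w$ satisfies (\ref{odeB}), then $M=s$.}

\medskip
{\bf Proof.} Formula (\ref{beta}) extends $M$ smoothly to $I^2$. Substituting $g(M)=m(R(u),R(v))$ in (\ref{epd}) and using $g''/g'=-Nw'/w$ gives
\[
M_{uv}-\frac{rM_v-kM_u}{v-u}+rZ_uM_v+kZ_vM_u=0 .
\]
Since $2\partial_u=(1+\epsilon)\partial_s-\partial_h$ and $2\partial_v=(1-\epsilon)\partial_s+\partial_h$, this is (\ref{pde}). Write the series of $M$ as $\sum_{j\ge0}\mu_jh^j$, with $\mu_0=s$ and $\mu_{-1}=0$. The coefficient of $h^{j-2}$ on the left of (\ref{pde}) is
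\begin{equation}\label{left}
j(N+j-1)\mu_j-2\epsilon(j-1)\mu_{j-1}'-\sigma\mu_{j-2}'' .
\end{equation}
On the right it involves only $w$ and the $\mu_i$ with $i<j$. Hence (\ref{pde}) determines the series. As $Z=0$ at $h=0$, the cases $j=1,2$ give $\mu_1=\mu_2=0$.

Under (\ref{odeA}), the ratio $[R(v)-R(u)]/w(s)$ depends only on $h$. The same is true under (\ref{odeB}) with $k=r$, because then $w(s+h)+w(s-h)=2w(s)\cosh(\sqrt\lambda\,h)$. In both cases (\ref{pde}) is satisfied when $M$ is replaced by $s$ throughout, so $\mu_j=0$ for $j\ge1$. Since $w$ is analytic, so is $M$ by (\ref{beta}), and therefore $M=s$. \hfill$\Box$

\medskip
Applied to $(R\circ T^{-1},g\circ T^{-1})$, Lemma 4 proves the ``if'' parts of Theorem 1 and the implication (iii)$\Rightarrow$(ii) of Theorem 2.

We also need the expansion of $Z$. With $\rho=w'/w$ and $V=w''/w$ we have
\begin{align*}
w^{(4)}/w&=V''+V^2+2\rho V',\\
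w^{(6)}/w&=V^{(4)}+4V'^2+7VV''+V^3+\rho(4V'''+6VV').
\end{align*}
The average of $w$ over $[t-h,t+h]$ has the series $\sum_jw^{(2j)}(t)h^{2j}/(2j+1)!$. Taking its logarithm gives
\begin{equation}\label{Z}
Z=\ln w(s+\epsilon h)-\ln w(M)+\sum_{j=1}^3\ell_{2j}(s+\epsilon h)h^{2j}+O(h^8),
\end{equation}
where
\begin{gather*}
\ell_2=\frac V6,\qquad\ell_4=\frac{V''+2\rho V'}{120}-\frac{V^2}{180},\\
\ell_6=\frac{V^{(4)}+4V'^2+4\rho(V'''-2VV')}{5040}+\frac{V^3}{2835}.
\end{gather*}

Now let two non-equivalent pairs satisfy (\ref{eq}), normalized as in Lemma 3. Since $Q$ is strictly increasing, the open set
\[
\Omega=\{x\in O:Q'(x)>0\}
\]
is dense in $O$, and so is not empty. On a component of $\Omega$ use the variable $s=\int(Q')^{1/(N+1)}dx$. By (\ref{fact}) it is a natural scale for both pairs, with $C=1$ and smooth rates
\begin{equation}\label{rates}
w_1=(Q')^{-1/(N+1)},\qquad w_2=H(Q)\,w_1 .
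\end{equation}
Let $\rho_i,V_i,Z_i$ correspond to $w_i$. From now on $\rho$ and $V$ denote the averages $(\rho_1+\rho_2)/2$ and $(V_1+V_2)/2$, and $\delta=\rho_2-\rho_1$. Then
\begin{equation}\label{ric}
V=\rho'+\rho^2+\delta^2/4,\qquad V_2-V_1=\delta'+2\rho\delta,\qquad H'(Q)=\delta H(Q)w_1^N .
\end{equation}
In particular $\delta$ has no zero on the component. Let $\sum\zeta_jh^j$ and $\sum\xi_jh^j$ be the series of $(Z_1+Z_2)/2$ and $Z_2-Z_1$. Both pairs have the same $M$, and hence the same operator $\mathcal L$. Therefore (\ref{pde}) holds with $Z=(Z_1+Z_2)/2$, and
\begin{equation}\label{diff}
\mathcal L(Z_2-Z_1)=0 .
\end{equation}

{\bf Lemma 5.} {\it Suppose that $w_1$ and $w_2$ satisfy (\ref{odeA}) or (\ref{odeB}) on a component of $\Omega$ that has an end point $x_0\in J$. Then $s$ has a finite limit $s_0$ at $x_0$, $w_i(s_0)>0$ for $i=1,2$, and $\delta(s_0)=0$.}

\medskip
{\bf Proof.} The integrals $\int w_1\,ds=x$ and $\int w_1^{-N}ds=Q$ converge at $x_0$, and $w_1+w_1^{-N}\ge1$. So $s_0$ is finite. The $w_i$ extend to entire functions, and the integrability of $w_1^{-N}$ gives $w_1(s_0)>0$. By (\ref{rates}), $w_2(s_0)>0$. If $\delta(s_0)\ne0$, then $x_0\in O$ by (\ref{ric}), and $Q'(x_0)>0$ by (\ref{rates}). This would put $x_0$ in $\Omega$, a contradiction. \hfill$\Box$

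\subsection{Proof of Theorem 1A}

Here $\epsilon\ne0$. We work on a component of $\Omega$. For $f=\sum_{j\ge1}f_jh^j$,
\begin{align*}
\mathcal Lf={}&\sigma f_1'h+(\sigma f_2'-3f_1\mu_3)h^2+(\sigma f_3'+6\epsilon f_1'\mu_3-4f_1\mu_4-6f_2\mu_3)h^3\\
&+\big[\sigma f_4'+6\epsilon f_2'\mu_3+f_1'(\sigma\mu_3'+8\epsilon\mu_4)-5f_1\mu_5-8f_2\mu_4-9f_3\mu_3\big]h^4+\cdots
\end{align*}
Since $\xi_1=\epsilon\delta$, the coefficient of $h$ in (\ref{diff}) shows that $\delta$ is a non-zero constant. Put $U=\rho'$. By (\ref{Z}) and (\ref{ric}),
\begin{gather*}
\zeta_1=\epsilon\rho,\qquad\zeta_2=\frac{\epsilon^2U}2+\frac V6,\qquad\zeta_3=\frac{\epsilon^3U'+\epsilon V'}6-\rho\mu_3,\\
\frac{\xi_2}\delta=\frac\rho3,\qquad\frac{\xi_3}\delta=\frac{\epsilon U}3-\mu_3,\qquad\frac{\xi_4}\delta=\frac{\epsilon^2U'}6+\frac{U'+2\rho U}{30}-\frac{\rho V}{45}-\mu_4 .
\end{gather*}
We claim that $U=0$. Suppose instead that $U\ne0$ on a subinterval. The coefficient of $h$ in (\ref{pde}) and that of $h^2$ in (\ref{diff}) give
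\[
\mu_3=\frac{N\sigma\epsilon}{3(N+2)}\,U\qquad\mbox{and}\qquad\mu_3=\frac{\sigma}{9\epsilon}\,U .
\]
Hence
\begin{equation}\label{pell}
\epsilon^2=\frac{N+2}{3N},\qquad\mbox{that is,}\qquad3(r-k)^2=N(N+2).
\end{equation}
This forces $N\ge6$. The equation does have solutions, such as $(k,r)=(1,5)$ and $(5,20)$, so we need two more orders.

Using (\ref{pell}), the coefficient of $h^2$ in (\ref{pde}) gives
\[
4(N+3)\mu_4=\frac23\sigma U'+\frac{N+1}3\sigma U',\qquad\mbox{so}\qquad\mu_4=\frac{\sigma U'}{12}.
\]
The coefficient of $h^3$ in (\ref{diff}) then reduces to $\sigma U'=-2\rho U$. Consequently $\rho^2+\sigma U$ and $V-\epsilon^2U$ are constant. The function $U$ is not constant, for otherwise $\rho=0$. We now have
\begin{gather*}
\mu_4=-\frac{\rho U}6,\qquad\zeta_2=\frac23\epsilon^2U+\mbox{const},\qquad\zeta_3=-\left(\frac{2\epsilon^3}{3\sigma}+\frac\sigma{9\epsilon}\right)\rho U,\\
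\frac{\xi_4}\delta=\left(\frac16-\frac{2\epsilon^2}{5\sigma}\right)\rho U-\frac{\rho V}{45}.
\end{gather*}
Write $\simeq$ for equality up to a constant multiple of $U$. Then
\[
\rho^2U\simeq-\sigma U^2,\quad(\rho U)'\simeq3U^2,\quad(\rho V)'\simeq3\epsilon^2U^2,\quad\sigma U''\simeq-6U^2 .
\]
The coefficient of $h^4$ in (\ref{diff}) gives $5\epsilon\mu_5\simeq d_1U^2$, and that of $h^3$ in (\ref{pde}) gives $5\epsilon\mu_5\simeq d_2U^2$, where
\begin{align*}
d_1&=-\frac65\epsilon^2-\frac\sigma{18}-\frac{\sigma\epsilon^2}{15}+\frac{\sigma^2}{9\epsilon^2},\\
(N+4)d_2&=-4\epsilon^2-\frac23\sigma-N\left(2\epsilon^4+\frac{\sigma^2}3+\frac49\sigma\epsilon^2\right).
\end{align*}
As $U$ is not constant, $d_1=d_2$. But by (\ref{pell}),
\begin{align*}
d_1+\frac65&=\frac{N-1}{135N}\left(121-\frac4N-\frac{60}{N+2}\right),\\
d_2+\frac65&=\frac{N-1}{135N}\left(\frac{296}3+\frac{56}{3(N+4)}\right).
\end{align*}
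For $N\ge6$ the first bracket exceeds 112 and the second is less than 101. This contradiction proves the claim.

Thus $\rho_1$ and $\rho_2$ are constant, which is (\ref{odeA}). Since $\delta$ is a non-zero constant, Lemma 5 shows that the component is the whole of $J$. Taking $T=s\circ R_1$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem 1B}

Here $N\ge4$, $\epsilon=0$, $\sigma=1$, and $M$ and the $Z_i$ are even in $h$. For $f=f_2h^2+f_4h^4+\cdots$,
\[
\mathcal Lf=f_2'h^2+(f_4'-8f_2\mu_4)h^4+(f_6'+f_2'\mu_4'-12f_2\mu_6-16f_4\mu_4)h^6+\cdots
\]
In Steps 1--3 we prove (\ref{odeB}) on each component of $\Omega$. In Step 4 we join the components.

\medskip
{\it Step 1. Two differential equations.} The coefficient of $h^2$ in (\ref{diff}) shows that $c=V_2-V_1=6\xi_2$ is constant. Put $P=V'$. We must show that $P=0$, so suppose that $P\ne0$ on a subinterval. The coefficient of $h^2$ in (\ref{pde}) gives
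\[
\mu_4=a_0P,\qquad a_0=\frac N{24(N+3)} .
\]
With $b_0=1/60-a_0=-(N-2)/[40(N+3)]$, formula (\ref{Z}) gives $\zeta_2=V/6$ and
\[
\zeta_4=\frac{P'}{120}+b_0\rho P-\frac{V^2}{180}+\mbox{const},\qquad\xi_4=b_0\delta P-\frac{cV}{90}.
\]
Put $\Pi=(N+3)(N+5)$. The coefficient of $h^4$ in (\ref{pde}) gives $\mu_6=\Gamma'$, where
\[
\Gamma=\frac N{720\,\Pi}\big[(N+8)P'-3(N-2)\rho P-2(2N+1)V^2\big].
\]
The coefficient of $h^4$ in (\ref{diff}) gives $\xi_4'=\frac43a_0cP$, that is,
\begin{equation}\label{E1}
(\delta P)'=\gamma cP,\qquad\gamma=-\frac{4(2N+1)}{3(N-2)}<-2 .
\end{equation}
Put $z=c/\delta$, $S=\rho'+2\rho^2$ and $\beta=\gamma-1$. From (\ref{ric}) and (\ref{E1}),
\begin{equation}\label{rules}
\begin{gathered}
z'=z(2\rho-z),\qquad P'=(2\rho+\beta z)P,\qquad(\rho P)'=(S+\beta\rho z)P,\\
P''=\big[2S+6\beta\rho z+\beta(\beta-1)z^2\big]P .
\end{gathered}
\end{equation}
The coefficient of $h^6$ in (\ref{diff}) gives $\xi_6'=2c\Gamma'+16a_0\xi_4P$, where by (\ref{Z})
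\[
\xi_6=\frac{\delta P''-2P(\delta V+c\rho)}{1260}+\frac{cV^2}{945}-\delta\Gamma'+\mbox{const}.
\]
Since $\xi_4P=(V\xi_4-\frac23a_0cV^2)'$, the function
\[
\xi_6-2c\Gamma-16a_0\left(V\xi_4-\tfrac23a_0cV^2\right)
\]
is constant. Multiplying it by $5040\,\Pi$ and using (\ref{rules}), we find that
\begin{align*}
&4\Pi\,\delta P\big[2S+(6\beta-2)\rho z+\beta(\beta-1)z^2-2V\big]+\tfrac{16}3\Pi cV^2\\
&-7N\delta P\big[(22-N)S+(3N+54)\beta\rho z+(N+8)\beta(\beta-1)z^2-4(2N+1)V\big]\\
&-14N\delta P\big[(22-N)\rho z+(N+8)\beta z^2\big]+28N(2N+1)cV^2\\
&+\frac{N(N+5)}{N+3}\big[84(N-2)\delta PV+\tfrac{56}3(7N+6)cV^2\big]
\end{align*}
is constant. Collecting terms gives
\begin{equation}\label{E2}
\delta P\,(\alpha_1S+\alpha_2\rho z+\alpha_3z^2+\alpha_4V)+\alpha_5cV^2=\mbox{const},
\end{equation}
where
\begin{gather*}
\alpha_1=15(N-2)(N-4),\quad\alpha_2=-5(N^2-58N+48),\quad\alpha_3=20\beta(N-4),\\
\alpha_4=\frac{12(N-2)(11N^2+52N+15)}{N+3},\quad\alpha_5=\frac{12(16N^3+85N^2+71N+20)}{N+3}.
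\end{gather*}

{\it Step 2. The case $c=0$.} Now $z=0$, and $\delta P$ is a non-zero constant by (\ref{E1}). By (\ref{E2}), $\alpha_1S+\alpha_4V$ is constant. For $N=4$ this contradicts $P\ne0$.

For $N>4$ we have $S=-\theta V+\mbox{const}$, with $\theta=\alpha_4/\alpha_1>0$. Integrating $P''=2SP$, we see that $P'$ and $P^2$ are polynomials in $V$ with leading terms $-\theta V^2$ and $-\frac23\theta V^3$. On the other hand, $S-V=\rho^2-\delta^2/4$ and $P'=2\rho P$, so
\[
4(S-V)P^2=P'^2-(\delta P)^2 .
\]
The coefficients of $V^4$ give $\frac83\theta(\theta+1)=\theta^2$, which is impossible for $\theta>0$.

\medskip
{\it Step 3. The case $c\ne0$.} Put $Y=\delta P/(\gamma c)$. By (\ref{E1}), $V-Y$ is constant and $Y'=\gamma zY\ne0$. Dividing (\ref{E2}) by $\delta P$ gives
\begin{equation}\label{E3}
\alpha_1S+\alpha_2\rho z+\alpha_3z^2+\alpha_6Y+K_1+K_2/Y=0,
\end{equation}
with constants $K_1,K_2$ and
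\[
\alpha_6=\alpha_4+\frac{\alpha_5}\gamma=\frac{15N(N-2)(8N^2+41N+23)}{(N+3)(2N+1)}>0 .
\]
By (\ref{ric}) and (\ref{rules}), $(Y,\rho,z)$ solves a rational system of differential equations, so these functions are analytic. We first show that $z$ is algebraic over the field $\mathbb C(Y)$. Put $f=\rho z$ and $p=S-V$. Then
\begin{equation}\label{fp}
\begin{gathered}
f^2=c^2/4+pz^2,\qquad zp'=2f(V-p)-c^2/2,\\
f'=z(V+p-f),\qquad z'=2f-z^2 .
\end{gathered}
\end{equation}

If $N=4$, then $\alpha_1=\alpha_3=0$ and $\alpha_2\ne0$. By (\ref{E3}), $f$ is a non-constant element of $\mathbb C(Y)$. Then $p=\gamma Y\,df/dY+f-V$ lies in $\mathbb C(Y)$. Since $pz^2=f^2-c^2/4$ is not identically zero, $z^2\in\mathbb C(Y)$.

If $N>4$, differentiate (\ref{E3}) and multiply by $z/\alpha_1$. By (\ref{fp}) the result has the form
\begin{equation}\label{E4}
2f(V-p)-c^2/2+z^2\Theta=0,
\end{equation}
where $\Theta$ is a polynomial in $f,p,z$ over $\mathbb C(Y)$. Use (\ref{E3}) to eliminate $p$ from (\ref{E4}) and from the first equation in (\ref{fp}). The latter becomes a monic quadratic in $f$. The resultant of the two equations with respect to $f$ is a polynomial over $\mathbb C(Y)$ having $z$ as a root. If its constant term were zero, the two equations would have a common root at $z=0$. There $f=\pm c/2$, and $p=V-f$ by (\ref{E4}). Then (\ref{E3}) would give
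\[
(2\alpha_1+\alpha_6)Y+\mbox{const}+K_2/Y=0\qquad\mbox{in }\mathbb C(Y),
\]
which is false. So the resultant is a non-zero polynomial, and $z$ is algebraic in this case too.

We may therefore expand $z$ in a Puiseux series at $Y=\infty$, say $z=z_0Y^\eta+\cdots$ with $z_0\ne0$. All our identities persist for these series, with $d/ds=\gamma zY\,d/dY$. Put $\nu=(1+\gamma\eta)/2$. From $2\rho=z+z'/z$ we obtain
\[
\rho=\nu z+o(z),\qquad\rho'=\nu(2\nu-1)z^2+o(z^2),\qquad S=\nu(4\nu-1)z^2+o(z^2).
\]
Since $\alpha_6\ne0$, equation (\ref{E3}) forces $\eta\ge1/2$, and so $\nu<0$. By (\ref{ric}), with $\delta=c/z$, we have $Y=\nu(3\nu-1)z^2+o(z^2)$. Hence $\eta=1/2$ and $\nu=-(N+8)/[6(N-2)]$. The leading term of (\ref{E3}), divided by $\nu z^2$, now gives
\begin{align*}
0={}&\alpha_1(4\nu-1)+\alpha_2+\alpha_3/\nu+\alpha_6(3\nu-1)\\
={}&-25(N-4)(N+2)-5(N^2-58N+48)+\frac{40(11N-2)(N-4)}{N+8}\\
&-\frac{15N(3N+4)(8N^2+41N+23)}{2(N+3)(2N+1)} .
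\end{align*}
The third term is at most $440(N-4)$, and the fourth is at most $-30N(3N+4)$. So the sum is at most $-120N^2+660N-1800$, which is negative. This contradiction shows that $P=0$. Hence both rates satisfy (\ref{odeB}) on each component of $\Omega$.

\medskip
{\it Step 4. Joining the components.} If $\Omega=J$, we are done. Otherwise some component has an end point $x_0\in J$. On a component, $(\delta w_1w_2)'=cw_1w_2$ and $\delta\ne0$. By Lemma 5, a component with an end point in $J$ therefore has $c\ne0$ and has only one such end point. So $\Omega$ has at most two components.

Regard $w_1$ as a function of $q=Q(x)$, and put $q_0=Q(x_0)$. Differentiating the last equation in (\ref{ric}), with $d/dq=w_1^N\,d/ds$, gives
\begin{equation}\label{glue}
H''=cHw_1^{2N}+(N-2)H'\,\frac{d\ln w_1}{dq}.
\end{equation}
By Lemma 5, $H'(q_0)=0$ and $H''(q_0)\ne0$. Thus $O$ contains a punctured neighborhood of $x_0$. As $\Omega$ is dense in $O$, it follows that $\Omega=J\setminus\{x_0\}$.

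The constant $c$ is the same on both sides of $x_0$. Indeed, (\ref{fact}) says that $Z_2-Z_1=\ln A(G)$. On either side, as $h\downarrow0$,
\[
Z_2-Z_1\sim\frac{ch^2}6,\qquad G\sim\frac{\kappa\,k!\,r!}{(N+1)!}(2h)^{N+1},
\]
so $c$ is determined by the single function $A$.

By Lemma 3(c), $H$ is smooth near $q_0$. By Lemma 5, $w_1$ is positive and smooth up to $q_0$ from each side. Equation (\ref{glue}) at $q_0$ shows that its two one-sided limits agree. Differentiate (\ref{glue}) $j$ times at $q_0$. The derivative of $w_1$ of order $j+1$ drops out, and that of order $j$ has the coefficient
\[
[2N+j(N-2)]\,H''(q_0)/w_1\ne0 .
\]
By induction all one-sided derivatives agree, so $w_1$ is smooth across $q_0$. Then $s=\int w_1^N\,dq$ is a common natural scale on the whole interval, with smooth rates $w_1$ and $Hw_1$. Each $w_i''/w_i$ is continuous and is constant on both sides of $x_0$, hence constant. \hfill$\Box$

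\subsection{Proof of Theorem 2}

Assume (i), and regard $a$ and $b$ as functions on $J$. They are continuous and strictly increasing, because $m$ is so in each variable. By Lemma 2 they are $C^1$, and by (\ref{conj})
\[
\frac{a'(x)}{b'(y)}=\frac{m_x}{m_y}=-\frac{rG_x}{kG_y}.
\]
Lemma 1(c) gives $b(y)/k-a(x)/r=\Psi(G(x,y))$. Letting $y\downarrow x$ shows that $b/k-a/r$ equals the constant $\Psi(0+)$. Returning to $I$, we have $L\circ g=a+b$ by continuity. Hence $(a+b)(M)=a(u)+b(v)$, which is (\ref{qa}) with $T=a$. Conversely, (ii) gives (i) with $L=T\circ g^{-1}$.

Assume (ii). The pair $(T,T)$ also has the predictor (\ref{qa}). If $(R,g)$ is equivalent to it, then (iii) holds with a constant rate. If not, Theorem 1, which we proved for general pairs, gives a common natural scale $T_1$ with rates satisfying (\ref{odeA}) or (\ref{odeB}). For the pair $(T,T)$, condition (\ref{nat}) reads $w=Cw^{-N}$. So its rate is constant and $T$ is an affine function of $T_1$. An increasing affine change of scale preserves the form of (\ref{nat})--(\ref{odeB}), and (iii) follows with the given $T$. The converse is Lemma 4.

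Finally, in a natural scale regard $w$ as a function of $x=R$. Then
\[
Q'=Cw^{-N-1},\qquad\frac{dw}{dx}=\frac{w'}w,\qquad\frac12\frac{d^2(w^2)}{dx^2}=\frac{w''}w .
\]
Hence (iii) implies (iv). For the converse take $w=\sqrt\pi$ and $ds=dx/w$. \hfill$\Box$

\section{Order statistics and some particular cases}

Section 2 used only the representation (\ref{beta}). For order statistics $X_{1:n_0}\le\dots\le X_{n_0:n_0}$ with $n+r\le n_0$, the regression of $g(X_{n:n_0})$ on $X_{n-k:n_0}$ and $X_{n+r:n_0}$ has this representation with $R=F$. Two distribution functions on $I$ that are affine functions of each other coincide. We have therefore proved the following.

\medskip
{\bf Theorem 3.} {\it For $k+r\ge3$, Theorems 1 and 2 hold for order statistics with $R=F$. Equivalent pairs then have the same $F$, and the rate $w$ is the density of $T(X)$.}

\medskip
We return to record values and list the distributions that escape identification.

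\medskip
{\bf Corollary 1.} {\it Let $k+r\ge3$. The predictor $M$ fails to determine a pair $(F,g)$ up to equivalence if and only if (\ref{nat}) holds for some $T$ such that $T(X)$ has one of the following hazard rates:

(a) $ae^{\theta s}$ on $\mathbb R$, with $a,\theta>0$ (the Gumbel law for minima);

(b) $ae^{\theta s}$ on $(0,\infty)$, with $a>0$, $\theta\ge0$ (the exponential and Gompertz laws);

(c) when $k=r$, also $a+bs$ with $a\ge0$, $b>0$, or $ae^{\theta s}+be^{-\theta s}$ with $a,\theta>0$, $b\ge-a$, both on $(0,\infty)$.}

\medskip
{\bf Proof.} If the pair is not determined, Theorem 1 gives a natural scale whose rate satisfies (\ref{odeA}) or (\ref{odeB}). A hazard rate is integrable at the left end of $T(I)$ and not at the right end. Since $w$ is entire, the right end is $\infty$. After a shift, the left end is $0$ or $-\infty$. The positive solutions with these properties are those listed. Conversely, the rates $e^{\theta s}$, $\theta>0$, on the same interval $T(I)$ give infinitely many non-equivalent pairs with the predictor (\ref{qa}). \hfill$\Box$

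\medskip
The next corollary completes the list of means quoted in Section 1.

\medskip
{\bf Corollary 2.} {\it Let $k+r\ge3$, let $F$ be as in Section 1, and let $g$ be positive, continuous and strictly monotone on $I$. For $0<\theta<1$ and real $p$, the relation
\[
\mathcal E(u,v)=\big[\theta g(u)^p+(1-\theta)g(v)^p\big]^{1/p}\qquad(l_F<u<v<r_F),
\]
read as the weighted geometric mean when $p=0$, holds if and only if $\theta=r/(k+r)$ and one of the following is true:

(a) $p=1$ and $R$ is affine in $g$;

(b) $p=0$ and $R$ is affine in $g^{-1/(k+r)}$;

(c) $k=r$, $p=-1/(2k-1)$ and $R$ is affine in $g^{-2/(2k-1)}$.}

\medskip
{\bf Proof.} Apply Theorem 2 to $g$ or $-g$. The relation holds if and only if $\theta=r/N$ and (iii) holds with $T=\pm g^p$, or with $T=\pm\ln g$ when $p=0$. For $p=0$, condition (\ref{nat}) makes $w$ proportional to $e^{\mp s/N}$. This satisfies both (\ref{odeA}) and (\ref{odeB}), and gives (b). For $p\ne0$ it makes $w$ proportional to $|s|^{(1-1/p)/N}$. This satisfies (\ref{odeA}) exactly when the exponent is 0, and (\ref{odeB}) exactly when it is 0 or 1. Integrating $w$ gives (a) and (c). \hfill$\Box$

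\medskip
Thus no such $F$ and $g$ produce a harmonic mean once a covariate is non-adjacent. The harmonic mean of Yanev et al. (2008) is the member $k=1$ of the family in (c).

\medskip
{\bf Example 1 (Weibull and Pareto distributions).} Let $k+r\ge3$ and $g(x)=x$. For $F(x)=1-\exp(-x^\alpha)$ we have $Q(x)=x^{1/\alpha}$, and condition (iv) of Theorem 2 holds only when $\alpha=1$. For a Pareto distribution $Q$ is an exponential function and (iv) fails. So the ranking alone characterizes each Weibull law with $\alpha\ne1$, and each Pareto law, up to proportional hazards. For instance, for a pair on $(0,\infty)$ the regression $\mathcal E$ is a strictly increasing function of
\[
r(r+1)u+2kr\sqrt{uv}+k(k+1)v
\]
if and only if $F(x)=1-\exp(-c\sqrt x)$ for some $c>0$ and $g$ is affine.

\medskip
{\bf Example 2 (the midrange).} Let $k=r\ge2$ and $I=(0,\infty)$. The predictor $M$ equals $(u+v)/2$ for the exponential law with $g(x)=x$, for the Rayleigh law with $g(x)=-x^{1-2k}$, and for the Gompertz law $R(x)=e^x-1$ with $g(x)=-e^{-2kx}$. By Theorem 2, the pairs with this predictor are exactly those whose hazard rate $w$ is listed in Corollary 1(b) or (c) and for which $g'=Cw^{-2k}$.

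\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005) A characterization of continuous distributions via regression on pairs of record values. Aust. N.Z. J. Stat. 47:543--547

Carlson, B.C. (1977) Special Functions of Applied Mathematics. Academic Press, New York

Kiss, T. and P\'ales, Zs. (2019) On a functional equation related to two-variable Cauchy means. Math. Inequal. Appl. 22:1099--1122

Losonczi, L. (2003) Equality of two variable Cauchy mean values. Aequationes Math. 65:61--81

Losonczi, L., P\'ales, Zs. and Zakaria, A. (2021) On the equality of two-variable general functional means. Aequationes Math. 95; arXiv:1912.10111

Mak\'o, Z. and P\'ales, Zs. (2008) On the equality of generalized quasi-arithmetic means. Publ. Math. Debrecen 72:407--440

Nevzorov, V.B. (2001) Records: Mathematical Theory. American Mathematical Society, Providence, RI

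P\'ales, Zs. (2011) On the equality of quasi-arithmetic and Lagrangian means. J. Math. Anal. Appl. 382:86--96

Yanev, G.P. (2012) Characterization of exponential distribution via regression of one record value on two non-adjacent record values. Metrika 75:743--760

Yanev, G.P. (2017) Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195

Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008) Characterizations of probability distributions via bivariate regression of record values. Metrika 68:51--64

\endgroup

\end{document}
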